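# An Inverse-Polylogarithmic Soundness Barrier for the MAX-2-Local Hamiltonian Problem on Qudits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the MAX-2-Local Hamiltonian problem on qudits of dimension $d$, where the local terms are positive semidefinite and their norms sum to 1. Suppose the maximum energy is at least $\epsilon\in(0,1/2]$. We prove that, on every interaction graph, some tensor product of states on at most $(d/\epsilon)^{c}$ qudits each has energy at least $(\epsilon/\log d)^{c}$, for an absolute constant $c$. For constant $\epsilon$ this is exponentially better in $d$ than the product state guarantee $\epsilon/d$ of Gharibian and Kempe. Up to the value of $c$, it is optimal for blocks of bounded size. It follows that for fixed $d$ the gap problem with completeness $\epsilon$ and soundness below $(\epsilon/\log d)^c$ is in NP. Thus, unless QMA = NP, 2-local Hamiltonians with constant completeness are not QMA-hard at the soundness $d^{-\Omega(1)}$ of Raz's theorem for large $d$. The main step is a mean-field theorem. If all sets of $\mathrm{poly}(d)$ vertices have expansion $1-1/\mathrm{polylog}(d)$, then product states are optimal up to a small additive error. This covers large expanders whose degree is only polylogarithmic in $d$.

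## 1 Introduction

Much of the classical theory of inapproximability starts from one theorem. For constraints on two variables over a large alphabet of size $d$, it is NP-hard to tell a satisfiable instance from one in which only a $d^{-\Omega(1)}$ fraction of the constraints can be met. This follows from the PCP theorem [4] and Raz's parallel repetition theorem [19]. The quantum PCP conjecture asks for QMA-hardness at some constant gap. One may also ask what lies beyond it: if the conjecture is true, how small can the soundness be made by enlarging the particles?

This is a question about approximation by simple states. If every instance of high energy has a classically verifiable state of moderate energy, then the corresponding gap problem is in NP. Hallgren, Lee, and Parekh [12] gave a product state algorithm for the MAX-2-Local Hamiltonian problem on qubits. They asked whether states beyond product states can be used, and whether such approximations say anything about quantum PCPs. We address both questions for large local dimension, where product states are weakest.

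### The MAX-2-Local Hamiltonian problem on qudits

An instance is a Hamiltonian $H=\sum_{pq\in E}H_{pq}$ on $n$ qudits of dimension $d$, with weights $w_{pq}$ such that $0\preceq H_{pq}\preceq w_{pq}I$. Write $W=\sum w_{pq}$, and let OPT be the largest eigenvalue of $H$. The *value* $\mathrm{OPT}/W$ is the best acceptance probability of a verifier who picks a pair of qudits at random and measures it. Diagonal instances include the classical MAX-2-CSP instances.

### Related work

For qubits, the ratio 0.328 of [12] was improved by Parekh and Thompson [17]. Anshu, Gosset, and Morenz [2] used products of small entangled states to outperform product states for Quantum Max Cut. Jorquera et al. [15] studied qudit instances whose terms project onto maximally entangled states.

For general qudit instances, Gharibian and Kempe [11] showed that some product state has energy $\mathrm{OPT}/d$. This is tight for product states even at value 1. All guarantees we know of for classically verifiable states on arbitrary graphs are polynomially small in $d$.

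The closest work is that of Brandão and Harrow [9]. They proved that product states are nearly optimal on $D$-regular graphs when $D\gg d^2\log d$. They also gave a version for a given partition into blocks, again with polynomial dependence on $d$. They raised the question of improving this dependence, and observed that no bound of the form $\mathrm{polylog}(d)/D^{\Omega(1)}$ can hold, because of the antisymmetric state on $d$ qudits. Our results show that all such obstructions come from sets of $\mathrm{poly}(d)$ vertices that fail to expand. Logarithmic dependence on $d$ was known for de Finetti theorems under restricted measurements [8], which do not capture arbitrary terms $H_{pq}$. Small-set expansion was used for commuting Hamiltonians by Aharonov and Eldar [1].

Brandão and Harrow also showed that a quantum parallel repetition which raises both the degree and the dimension to the $r$-th power is incompatible with the quantum PCP conjecture, assuming QMA ≠ NP [9, Corollary 11]. That argument does not apply to constructions whose degree stays below the dimension. Recent work on quantum gap amplification either lets the locality grow [7] or obtains combinatorial soundness [6].

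### Our results

Let $0<\epsilon\le 1/2$, and let $c$ denote an absolute constant. Call a state an *$M$-block state* if it is a tensor product of states on at most $M$ qudits each.

Our main result, Theorem 14, is that every instance of value at least $\epsilon$ has a $(d/\epsilon)^c$-block state of energy at least $(\epsilon/\log d)^cW$. There is no assumption on the graph or the weights.

For fixed $d$, it is therefore in NP to distinguish value at least $\epsilon$ from value at most $\beta$, for any constant $\beta<(\epsilon/\log d)^c$. In particular, the Hamiltonian version of Raz's gap problem is NP-complete for all large $d$ (Corollary 15). Unless QMA = NP, a QMA-hard problem of this kind with constant completeness and soundness $\beta\to0$ needs dimension $\exp(\beta^{-\Omega(1)})$. Classically, alphabet size $\mathrm{poly}(1/\beta)$ suffices. This barrier applies to every classical polynomial-time reduction, whatever graph it produces.

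The main ingredient is Theorem 8, which allows arbitrary Hermitian terms. Suppose every set of at most $(d/\epsilon)^c$ vertices keeps at most an $(\epsilon/\log d)^c$ fraction of its edge weight inside. Then product states come within $2\epsilon W$ of OPT. For constant $\epsilon$, on near-optimal spectral expanders with at least $\mathrm{poly}(d)$ vertices and on regular graphs of girth $\Omega(\log d)$, this lowers the required degree from $\mathrm{poly}(d)$ to $\mathrm{polylog}(d)$.

Proposition 16 shows that blocks of bounded size cannot guarantee more than $O(\log\log d/\log d)\,W$, even at value 1. It also shows that blocks of polylogarithmic size are too small for our theorem.

These results have three limitations. They are existence statements, and finding the states is NP-hard. They give an approximation *ratio* of $1/\mathrm{polylog}(d)$ only when the value is at least $1/\mathrm{polylog}(d)$. Finally, they do not decide the quantum PCP conjecture, in which the soundness may be close to the completeness.

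The proof of Theorem 8 has two parts. First, a qudit can be rebuilt from $\mathrm{polylog}(d)$ random neighbors, well enough to preserve its joint state with one more random neighbor. We get this from the chain rule, as in [18, 9], but we apply a recovery map [10] in place of a measurement. The rebuilt system is again a qudit, so the step can be iterated. On an expanding graph, this rebuilds each edge from a very thinly spread random set of sites. Second, we choose a nearly optimal state in which every observable averaged over such sets has tiny variance. The two ends of an edge are then nearly uncorrelated. Factors polynomial in $d$ appear only at the end, where they are offset by a quantity that decays exponentially in the number of iterations.

### Open questions

Is there a $1/\mathrm{polylog}(d)$ ratio for instances of arbitrarily small value? At constant value our proof gives $\Omega(\log^{-60}d)$, and we have not optimized the exponent. Is the true exponent 1? Does the barrier extend to 3-local terms? Can shallow circuits achieve a guarantee independent of $d$?

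## 2 Background

### 2.1 Approximating quantum problems

▶ **Definition 1.** *A weighted 2-local Hamiltonian on a set $V$ of $n$ qudits (sites) of dimension $d\ge2$ is a sum $H=\sum_{pq\in E}H_{pq}$ over unordered pairs of distinct sites. Each $H_{pq}$ is Hermitian, acts on $p$ and $q$, and comes with a weight $w_{pq}\ge\|H_{pq}\|$. It is an instance of MAX-2-LH if every $H_{pq}$ is positive semidefinite.*

We set $w_{pq}=0$ for $pq\notin E$, and write $\mathrm{OPT}_{\rm prod}$ for the largest energy of a product state. A product of mixed states is a mixture of products of pure states. We may therefore use mixed factors in both product states and block states. For comparison, the earlier bounds are as follows.

▶ **Theorem 2** ([11, 9]). *Every instance of MAX-2-LH has $\mathrm{OPT}_{\rm prod}\ge\mathrm{OPT}/d$. Every 2-local Hamiltonian on a $D$-regular graph with unit weights has $\mathrm{OPT}_{\rm prod}\ge \mathrm{OPT}-12(d^2\ln d/D)^{1/3}W$.*

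For $C\subseteq V$, let $w(C)$ be the total weight of the edges with both ends in $C$.

▶ **Definition 3.** *Vertex weights are numbers $\pi_p>0$ with $\pi_p\ge\sum_q w_{pq}$. Write $\pi(C)=\sum_{p\in C}\pi_p$. The weighted graph is $(M,\delta)$-expanding with respect to $\pi$ if $w(C)\le\delta\,\pi(C)$ whenever $|C|\le M$.*

When $\pi$ is the weighted degree, $\pi(V)=2W$, and the condition says that sets of at most $M$ vertices have expansion at least $1-2\delta$.

### 2.2 Gap problems and MAX-2-CSP

▶ **Definition 4.** *For constants $d$ and $\alpha>\beta$, the problem $\mathrm{Gap}_d(\alpha,\beta)$ is to decide whether an instance of MAX-2-LH in dimension $d$ has $\mathrm{OPT}\ge\alpha W$ or $\mathrm{OPT}\le\beta W$.*

▶ **Theorem 5** ([4, 19]). *There is $\kappa>0$ such that, for all large enough $d$, it is NP-hard to distinguish satisfiable 2-CSPs over an alphabet of size $d$ from those in which at most a $d^{-\kappa}$ fraction of the constraints can be satisfied.*

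Replace each constraint by the diagonal projector onto its satisfying pairs. This shows that $\mathrm{Gap}_d(1,d^{-\kappa})$ is NP-hard for large $d$.

### 2.3 Lemmas from quantum information

Entropies are in nats, and $\mathrm{KL}(\sigma\|\rho)=\mathrm{Tr}\,\sigma(\ln\sigma-\ln\rho)$. We use Pinsker's inequality $\mathrm{KL}(\sigma\|\rho)\ge\frac12\|\sigma-\rho\|_1^2$, the chain rule for mutual information, and the bound $I(X:Y)\le2\ln\dim X$.

▶ **Lemma 6** (Fawzi and Renner [10]). *For every finite-dimensional state $\omega_{XBY}$ there is a channel $\Phi$ from $B$ to $X$ such that*
$$\|(\Phi\otimes\mathrm{id}_Y)(\omega_{BY})-\omega_{XY}\|_1\le2\sqrt{I(X:Y|B)_\omega}.$$

The theorem in [10] gives a channel from $B$ to $BX$ that recovers all of $\omega_{XBY}$ to this accuracy, and we discard $B$. Recovery maps were used to build symmetric extensions in [16, 10]. Their use for de Finetti theorems is suggested in [10].

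▶ **Lemma 7.** *Let $\Delta$ be Hermitian on $\mathbb C^d\otimes\mathbb C^d$. If $|\mathrm{Tr}\,\Delta(O\otimes O')|\le\xi$ for all Hermitian $O,O'$ of norm at most 1, then $\|\Delta\|_1\le d^3\xi$.*

**Proof.** Take a Hilbert–Schmidt orthonormal basis of the Hermitian $d\times d$ matrices. Its elements have operator norm at most 1. So each of the $d^4$ coefficients of $\Delta$ in the product basis is at most $\xi$ in absolute value. Hence $\|\Delta\|_1\le d\|\Delta\|_2\le d^3\xi$. ◀

### 2.4 Notation

We write $\log$ for $\log_2$, $\rho_S$ for the marginal of $\rho$ on a set $S$ of sites, and $\Lambda^\dagger$ for the adjoint of a channel $\Lambda$. The adjoint maps Hermitian operators of norm at most 1 to Hermitian operators of norm at most 1.

## 3 Product states on expanding graphs

### The setup

▶ **Theorem 8.** *There is an absolute constant $c_1$ with the following property. Let $0<\epsilon\le1/2$. Let $H$ be a weighted 2-local Hamiltonian whose graph is $((d/\epsilon)^{c_1},(\epsilon/\log d)^{c_1})$-expanding with respect to vertex weights $\pi$. Then*
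$$\mathrm{OPT}_{\rm prod}\ge\mathrm{OPT}-\epsilon\,\pi(V).$$

We first fix parameters. Put $L=\log(d/\epsilon)\ge2$. Let $t$ be the least power of two that is at least $C_0L^5/\epsilon^2$, where $C_0\ge 4$ is an absolute constant. Let $R$ be the least even integer such that
$$t^{R-2}\ge d^{13}/\epsilon. \tag{1}$$
Set
$$\lambda=t^{-6},\qquad \delta=\lambda^2/16,\qquad M=64\,\lambda^{-2(R+1)}.$$

By minimality, $t^{R-4}<(d/\epsilon)^{13}$. Hence $R\le4+13L$ and $M\le64\,t^{60}(d/\epsilon)^{156}$, so $\log M=O(L+\log C_0)$. We can therefore fix $C_0$ large enough that
$$12(R+2)(7+2\log M)\sqrt{L/t}\le\epsilon/2, \tag{2}$$
since the left side is $O(\epsilon\log C_0/\sqrt{C_0})$.

We have $\delta=\Theta(\epsilon^{24}/L^{60})$, $L\le(\log d)/\epsilon$, and $\epsilon/\log d\le 1/2$. So $M\le(d/\epsilon)^{c_1}$ and $\delta\ge(\epsilon/\log d)^{c_1}$ for a suitable $c_1$. It is thus enough to prove the theorem for $(M,\delta)$-expanding graphs, and we assume this property from now on.

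### Layers and random walks

A random walk may concentrate on vertices of large weight, even when the graph expands. To avoid this we treat each scale of weights separately.

The *level* of a site is $\ell(p)=\lceil\log\pi_p\rceil$, so $\pi_p\le2^{\ell(p)}<2\pi_p$. For each level $j$ that occurs, define a bipartite graph $G_j$, called a *layer*. It has a *left node* for each site of level $j$, and a separate *right node* for each site of level at least $j$. The left node $x$ of $p$ and the right node $y$ of $q$ are joined if $pq\in E$, with weight $a_{xy}=a_{yx}=w_{pq}/2^j$. Every edge of $E$ appears in some layer. Give these nodes the masses
$$m(x)=1,\qquad m(y)=\sum_{x'}a_{x'y}+\min\{2\pi_q/2^j,\ M\}.$$
The mass of every node is at least 1 and at least its weighted degree. For a set $B$ of nodes, $m(B)$ is its total mass and $a(B)$ is the weight of the edges inside it.

▷ **Claim 9.** *We have $\sum_j2^jm(G_j)\le(7+2\log M)\pi(V)$. In each layer, $a(B)\le2\delta\,m(B)$ whenever $m(B)<M$.*

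Proof. Consider the contribution of a site $q$ to the sum. Its left node contributes at most $2\pi_q$. The degree terms of its right nodes contribute at most $\pi_q$ in total. What remains is at most $\sum_{j\le\ell(q)}\min\{2\pi_q,M2^j\}$. The $\log M$ largest values of $j$ give at most $2\pi_q$ each. The others give a geometric series of sum at most $2\cdot2^{\ell(q)}\le4\pi_q$.

Now let $m(B)<M$, and let $C$ be the set of sites with a node in $B$. Then $|C|<M$. Each node of $B$ has mass below $M$, so its mass is at least $2^{-j}$ times the weight of its site. Hence $\pi(C)\le2^jm(B)$. An edge inside $C$ appears at most twice in the layer, so $a(B)\le2w(C)/2^j\le2\delta\,m(B)$. ◁

In a fixed layer, let $P(x,y)=a_{xy}/m(x)$. This matrix is substochastic and self-adjoint on $\ell^2(m)$. It is a contraction on both $\ell^1(m)$ and $\ell^2(m)$. The next lemma combines the usual truncation argument for small-set expanders (compare [3]) with an orientation bound on the spectral radius (compare [13]).

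▶ **Lemma 10.** *For every node $x$, every left node $z$, and $0\le h\le R+1$, we have $P^h(x,z)\le2\lambda^h$.*

**Proof.** Norms and inner products are those of $\ell^2(m)$. Let $A$ be a set of nodes with $m(A)<M$. By Claim 9, every nonempty $B\subseteq A$ has a node $x$ whose weighted degree inside $B$ is at most $4\delta m(x)$. Remove such nodes one at a time, directing each edge away from the end removed first. For real $f$ supported on $A$, the Cauchy–Schwarz inequality gives
$$|\langle f,Pf\rangle|\le2\Big(\sum_{x\to y}a_{xy}f(x)^2\Big)^{1/2}\Big(\sum_{x\to y}a_{xy}f(y)^2\Big)^{1/2}\le4\sqrt\delta\,\|f\|^2.$$
Thus $\|1_AP1_A\|\le\lambda$.

Let $f=P^h1_z$ and $g=Pf$. Both are nonnegative and have $\ell^1(m)$ norm at most 1. Let $A$ be the set on which $f$ or $g$ exceeds $4/M$. Then $m(A)\le M/2$, and the restrictions of $f$ and $g$ to the complement of $A$ have norm at most $2/\sqrt M$. Therefore $\|g\|\le\lambda\|f\|+4/\sqrt M$. Since $\|1_z\|=1$ and $\lambda\le1/2$, induction gives
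$$\|P^h1_z\|\le\lambda^h+8/\sqrt M=\lambda^h+\lambda^{R+1}.$$
Finally, $P^h(x,z)=(P^h1_z)(x)\le\|P^h1_z\|$, because $m(x)\ge1$. ◀

### Random trees

In each layer we define random *trees*, each with a *support* that is a set of sites. Left nodes carry trees of heights $0,2,\dots,R$. Right nodes carry trees of heights $-1,1,\dots,R+1$.

- A tree of height $-1$ or $0$ at $x$ is just $x$. Its support consists of the site of $x$.
- For $h\ge0$, a *branch* of height $h$ at $x$ is drawn as follows. With probability $P(x,y)$ it consists of the label $y$ and a random tree of height $h$ at $y$, and it has the support of that tree. With the remaining probability it has label $\bot$ and empty support.
- A tree of height $h+1\ge1$ at $x$ is a list of $t$ independent branches of height $h$ at $x$. Its support is the union of their supports.

For $h\ge0$, the support of a tree or branch of height $h$ in $G_j$ has at most $t^h$ sites, all of level $j$. Let $q$ be a site of level $j$, with left node $z$. Counting the expected number of leaves equal to $z$ and applying Lemma 10, we get
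$$\Pr[q\in\text{support of a tree of height }h\text{ at }x]\le t^hP^h(x,z)\le2t^{-5h}, \tag{3}$$
$$\Pr[q\in\text{support of a branch of height }h\text{ at }x]\le t^hP^{h+1}(x,z)\le2t^h\lambda^{h+1}. \tag{4}$$

For a site $p$, let $\mu_p$ be the distribution of the support of a tree of height $R$ at the left node of $p$. Put $s=t^R$. Left nodes have equal masses, so $P^R$ is symmetric on them. Hence (3) gives, for all sites $p$ and $q$,
$$\Pr_{S\sim\mu_p}[q\in S]\le2s^{-5},\qquad\sum_{p'\in V}\Pr_{S\sim\mu_{p'}}[q\in S]\le s. \tag{5}$$
These distributions depend only on the weighted graph. We can therefore use them to choose a state.

### Choosing the state

An optimal state may be a superposition of very different solutions, in which case it has long-range correlations. We suppress these by adding a small reward for low entropy. The double commutator argument below follows the construction of low-lying states from long-range order by Horsch and von der Linden [14].

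▶ **Lemma 11.** *There is a pure state $\rho=|\psi\rangle\langle\psi|$ with $\mathrm{Tr}(H\rho)\ge\mathrm{OPT}-\epsilon\pi(V)/2$ that has the following property. Let $p$ be any site and let $Z=\mathbb E_{S\sim\mu_p}Z_S$, where each $Z_S$ is Hermitian, acts on $S$, and has norm at most 1. Then, writing $\langle\cdot\rangle$ for expectation in $\rho$,*
$$\|(Z-\langle Z\rangle)\psi\|\le\frac{3}{d^3\sqrt t}.$$

**Proof.** Let $u_S$ be the maximally mixed state on $S$. For a state $\sigma$, put $\tilde\sigma_S=(\sigma_S+u_S)/2$. Let $\gamma=\epsilon/(2s\ln d)$ and
$$F(\sigma)=\mathrm{Tr}(H\sigma)+\gamma\sum_p\pi_p\,\mathbb E_{S\sim\mu_p}\mathrm{KL}(\tilde\sigma_S\|u_S).$$
This function is continuous and convex, so it attains its maximum at a pure state $\rho=|\psi\rangle\langle\psi|$. Each relative entropy lies in $[0,s\ln d]$, which gives the bound on $\mathrm{Tr}(H\rho)$.

Let $K_S=\ln(d^{|S|}\tilde\rho_S)$. The eigenvalues of $d^{|S|}\tilde\rho_S$ lie in $[1/2,d^s]$, so $\|K_S\|\le s\ln d$. For every $\sigma$ we have the identity
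$$\mathrm{KL}(\tilde\sigma_S\|u_S)-\mathrm{KL}(\tilde\rho_S\|u_S)=\tfrac12\mathrm{Tr}\,K_S(\sigma_S-\rho_S)+\mathrm{KL}(\tilde\sigma_S\|\tilde\rho_S).$$
Define
$$H'=H+\frac\gamma2\sum_p\pi_p\,\mathbb E_{S\sim\mu_p}K_S,\qquad E'=\langle H'\rangle.$$
From $F(\sigma)\le F(\rho)$ and Pinsker's inequality we get, for every $\sigma$ and every site $p$,
$$\frac{\gamma\pi_p}{8}\,\mathbb E_{S\sim\mu_p}\|\sigma_S-\rho_S\|_1^2\le E'-\mathrm{Tr}(H'\sigma). \tag{6}$$
In particular, $\psi$ is a top eigenvector of $H'$, with eigenvalue $E'$.

Fix $p$ and $Z$, and let $v=\|(Z-\langle Z\rangle)\psi\|^2$. We may assume $v>0$. The unit vector $\chi=(Z-\langle Z\rangle)\psi/\sqrt v$ is orthogonal to $\psi$. Let $\sigma$ be the pure state with vector $\cos\theta\,\psi+\sin\theta\,\chi$. As $\theta\downarrow0$,
$$\mathbb E_{S\sim\mu_p}\|\sigma_S-\rho_S\|_1\ge\mathrm{Tr}\,Z(\sigma-\rho)=2\theta\sqrt v+O(\theta^2).$$
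Also, since $H'\psi=E'\psi$,
$$E'-\mathrm{Tr}(H'\sigma)=\frac{\sin^2\theta}{v}\langle Z(E'-H')Z\rangle=\frac{\sin^2\theta}{2v}\langle[Z,[Z,H']]\rangle.$$
Substitute both into (6), use Jensen's inequality, and let $\theta\downarrow0$. This gives
$$v^2\le\frac{\|[Z,[Z,H']]\|}{\gamma\pi_p}. \tag{7}$$

It remains to bound the double commutator. The operator $H'$ is a sum of the terms of $H$ and the terms $\frac\gamma2\pi_{p'}\mu_{p'}(S)K_S$. Each of these acts on at most $s$ sites. Sites of equal level have weights within a factor 2. So by (5), the norms of the terms acting on a site $q$ add up to at most
$$\pi_q+\frac\epsilon4\sum_{p'}\pi_{p'}\Pr_{S\sim\mu_{p'}}[q\in S]\le\pi_q+\frac{\epsilon s}{2}\pi_q\le s\pi_q.$$

Write $[Z,[Z,H']]=\mathbb E_{S,S'}[Z_S,[Z_{S'},H']]$ with $S,S'\sim\mu_p$ independent, and fix $S'$. A term $J$ of $H'$ acting on a set $Q$ contributes only if $Q$ meets $S'$. The norms of such terms add up to at most $2s^2\pi_p$. For each of them, $[Z_S,[Z_{S'},J]]$ has norm at most $4\|J\|$, and it vanishes unless $S$ meets $S'\cup Q$. By (5), that event has probability at most $2s\cdot2s^{-5}$. Hence
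$$\|[Z,[Z,H']]\|\le4\cdot2s^2\pi_p\cdot4s^{-4}=32\pi_p/s^2.$$
By (7) and (1), $v^2\le64\ln d/(\epsilon s)\le64/(t^2d^{12})$. Taking fourth roots proves the lemma. ◀

### Rebuilding a qudit from its neighbors

Fix the state $\rho$ of Lemma 11. We will assign to each tree $T$ a channel $\Lambda_T$ from its support to one qudit. For heights $-1$ and $0$ this is the identity. A branch outputs its label in a classical register, together with the qudit produced by its tree. A branch with label $\bot$ outputs that label and a maximally mixed qudit.

To *run* a list of trees and branches means the following. If their supports are pairwise disjoint, apply all their channels to $\rho$ and discard the unused sites. Otherwise, output maximally mixed qudits. In both cases the labels of the branches in the list are output correctly.

Let $xy$ be an edge of a layer and let $0\le h\le R+1$. One end carries trees of height $h$, and the other carries trees of height $h-1$. Draw two such trees independently and run them. Let $\tau^h_{xy}$ be the expected output, with its two qudits indexed by $x$ and $y$. If $x$ and $y$ have sites $p$ and $q$, then $\tau^0_{xy}=\rho_{pq}$.

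▶ **Lemma 12.** *The channels can be chosen so that, for $0\le h\le R$ and every node $x$ that carries trees of height $h+1$,*
$$\sum_yP(x,y)\,\|\tau^{h+1}_{xy}-\tau^h_{xy}\|_1\le4\sqrt{L/t}.$$

**Proof.** Suppose the channels have been chosen up to height $h$, and fix $x$. Independently draw a tree $T$ of height $h-1$ at $x$ and branches $B_1,\dots,B_{t+1}$ of height $h$ at $x$. Let $\mathcal E$ be the event that two of these $t+2$ supports meet. There are at most $t^2$ pairs. Each pair includes a branch, and its other member has a support of size at most $t^h$. So (4) gives
$$\Pr[\mathcal E]\le t^2\cdot t^h\cdot2t^h\lambda^{h+1}\le2t^{-4}.$$

Let $\omega$ be the expected output of running $T,B_1,\dots,B_{t+1}$. Call its registers $X,Y_1,\dots,Y_{t+1}$, where $Y_i$ includes the label of $B_i$. The register $X$ is a single qudit, so
$$\sum_{i=0}^tI(X:Y_{i+1}|Y_1\cdots Y_i)_\omega\le2\ln d.$$
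The state $\omega$ is invariant under permutations of the $Y_i$. Hence some $i\in\{0,\dots,t\}$ satisfies $I(X:Y_{t+1}|Y_1\cdots Y_i)\le2\ln d/t$. By Lemma 6 there is a channel $\Phi$ from $Y_1\cdots Y_i$ to $X$ such that the state $\omega'=(\Phi\otimes\mathrm{id})(\omega_{Y_1\cdots Y_iY_{t+1}})$ satisfies
$$\|\omega'-\omega_{XY_{t+1}}\|_1\le2\sqrt{2\ln d/t}.$$
The index $i$ and the channel $\Phi$ depend on $x$ and $h$, but not on the random draws.

Now define the channel of a tree $T'=(B_1,\dots,B_t)$ of height $h+1$ at $x$. If the supports of its branches are pairwise disjoint, $\Lambda_{T'}$ applies their channels, applies $\Phi$ to the first $i$ outputs, and discards the rest. Otherwise it outputs a maximally mixed qudit.

Let $\sigma$ be the expected output of running $T,B_{t+1}$, and let $\sigma'$ be that of running $T',B_{t+1}$. A draw outside $\mathcal E$ makes the same contribution to $\sigma$ as to $\omega_{XY_{t+1}}$. It also makes the same contribution to $\sigma'$ as to $\omega'$. Therefore
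$$\|\sigma'-\sigma\|_1\le2\sqrt{2\ln d/t}+4\Pr[\mathcal E]\le4\sqrt{L/t}.$$
Both states are block diagonal in the label of $B_{t+1}$. Their blocks for the label $y$ are $P(x,y)\tau^h_{xy}$ and $P(x,y)\tau^{h+1}_{xy}$, respectively. The lemma follows. ◀

### The analysis

**Proof of Theorem 8.** Fix a layer $G_j$ and an edge $xy$ with $x$ on the left. Let $T$ and $T'$ be independent trees of heights $R$ at $x$ and $R+1$ at $y$. Let $\sigma_x$ and $\sigma_y$ be the expected outputs of running each tree alone. For Hermitian $O,O'$ of norm at most 1, put
$$Z=\mathbb E\,\Lambda_T^\dagger(O),\qquad Z'=\mathbb E\,\Lambda_{T'}^\dagger(O').$$
Then $\mathrm{Tr}\,(\sigma_x\otimes\sigma_y)(O\otimes O')=\langle Z\rangle\langle Z'\rangle$.

Grouping the trees $T$ by their support shows that Lemma 11 applies to $Z$. Since $\|Z'\|\le1$,
$$|\langle ZZ'\rangle-\langle Z\rangle\langle Z'\rangle|\le\frac3{d^3\sqrt t}.$$
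By (3), the two supports meet with probability at most $t^R\cdot2t^{-5(R+1)}$. When they are disjoint, the expectation of $O\otimes O'$ in the output of running $T,T'$ is $\langle\Lambda_T^\dagger(O)\Lambda_{T'}^\dagger(O')\rangle$. Using (1), we get
$$|\mathrm{Tr}\,\tau_{xy}^{R+1}(O\otimes O')-\langle ZZ'\rangle|\le4t^{-4R-5}\le\frac1{d^3\sqrt t}.$$
Lemma 7 now gives $\|\tau^{R+1}_{xy}-\sigma_x\otimes\sigma_y\|_1\le4/\sqrt t$.

Multiply the inequality of Lemma 12 by $m(x)$, and sum over the relevant nodes $x$ and over $h=0,\dots,R$. The total edge weight of the layer is at most $m(G_j)$, so the triangle inequality gives
$$\sum_{\text{edges }xy\text{ of }G_j}a_{xy}\|\tau^0_{xy}-\sigma_x\otimes\sigma_y\|_1\le4(R+2)\sqrt{L/t}\;m(G_j).$$
A bipartite state within trace norm $\xi$ of some product state is within $3\xi$ of the product of its own marginals. Multiply by $2^j$, sum over the layers, and apply Claim 9 and (2):
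$$\sum_{pq\in E}w_{pq}\|\rho_{pq}-\rho_p\otimes\rho_q\|_1\le12(R+2)(7+2\log M)\sqrt{L/t}\;\pi(V)\le\frac\epsilon2\pi(V).$$
So $\bigotimes_p\rho_p$ has energy at least $\mathrm{Tr}(H\rho)-\epsilon\pi(V)/2\ge\mathrm{OPT}-\epsilon\pi(V)$. ◀

▶ **Corollary 13.** *Let $0<\epsilon\le1/2$, $M_1=(d/\epsilon)^{c_1}$, and $\delta_1=(\epsilon/\log d)^{c_1}$. Consider a $D$-regular graph with unit weights, and assume one of the following.*

1. *Its normalized adjacency matrix has second largest eigenvalue at most $\delta_1$, and $n\ge M_1/\delta_1$.*
2. *Its girth is at least $2\log M_1$, and $D\ge2/\delta_1$.*

*Then every 2-local Hamiltonian on this graph with terms of norm at most 1 has $\mathrm{OPT}_{\rm prod}\ge\mathrm{OPT}-2\epsilon W$. Moreover, for every $n$-qudit state $\rho$ there is a fully separable state $\sigma$ with $\mathbb E_{pq\in E}\|\rho_{pq}-\sigma_{pq}\|_1\le2\epsilon$.*

**Proof.** Take $\pi_p=D$ and let $|C|\le M_1$. In the first case, $2w(C)\le(\delta_1+|C|/n)D|C|\le2\delta_1\pi(C)$. In the second case, $w(C)\le2|C|\le\delta_1\pi(C)$. Indeed, otherwise $C$ would contain a subgraph of minimum degree at least 3, and hence a cycle of length less than $2\log|C|$. So Theorem 8 applies in both cases.

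For the last statement, the minimax theorem gives
$$\min_{\sigma\text{ separable}}\sum_{pq}\|\rho_{pq}-\sigma_{pq}\|_1=\max_{\|H_{pq}\|\le1}\big(\mathrm{Tr}(H\rho)-\mathrm{OPT}_{\rm prod}(H)\big)\le2\epsilon W.\qquad◀$$

## 4 Arbitrary graphs using block states

We now remove the expansion assumption for positive semidefinite terms. Small sets that fail to expand are removed greedily, as in [3, 5], and become the blocks. Algorithm 1 defines the state. It uses optimal states as subroutines and is not efficient. We may assume that no site has weighted degree zero.

---

**Algorithm 1** A block state for an instance with $\mathrm{OPT}\ge\epsilon W$.

1. Let $\rho$ be an optimal state. Set $\pi_p=\sum_qw_{pq}$, $\epsilon'=\epsilon/16$, $M'=(d/\epsilon')^{c_1}$, and $\delta'=(\epsilon'/\log d)^{c_1}$.
2. Call an edge *good* if $\mathrm{Tr}(H_{pq}\rho_{pq})\ge\epsilon w_{pq}/2$.
3. While some set $C$ of at most $M'$ remaining sites contains good edges of total weight more than $\delta'\pi(C)$, make $C$ a block and remove it. Let $U$ be the union of the blocks.
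4. If $\pi(U)\ge\epsilon W/4$, output the tensor product of the marginals $\rho_C$ of the blocks, with all other sites maximally mixed.
5. Otherwise, let $H^*$ be the sum of the terms on good edges inside $V\setminus U$. Output an optimal product state for $H^*$, with the sites of $U$ maximally mixed.

---

▶ **Theorem 14.** *There is an absolute constant $c$ such that the following holds for all $d\ge2$ and $0<\epsilon\le1/2$. Every instance of MAX-2-LH with $\mathrm{OPT}\ge\epsilon W$ has a $(d/\epsilon)^c$-block state of energy at least $(\epsilon/\log d)^c\,W$.*

**Proof.** Algorithm 1 outputs an $M'$-block state. All terms are positive semidefinite, so we may ignore any of them when bounding its energy from below.

Suppose the algorithm stops in Step 4. Each edge inside a block has the same marginal as in $\rho$. The good edges inside the blocks have total weight at least $\delta'\pi(U)$. So the energy is at least
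$$\frac\epsilon2\,\delta'\pi(U)\ge\frac{\epsilon^2\delta'}8W.$$

Suppose it stops in Step 5. In the state $\rho$, the edges that are not good have energy at most $\epsilon W/2$. The edges meeting $U$ have energy at most $\pi(U)<\epsilon W/4$. Hence $\mathrm{OPT}(H^*)\ge\epsilon W/4$. Because Step 3 has ended, the graph of $H^*$ is $(M',\delta')$-expanding with respect to the restriction of $\pi$. Theorem 8 gives
$$\mathrm{OPT}_{\rm prod}(H^*)\ge\frac{\epsilon W}4-\epsilon'\cdot2W=\frac{\epsilon W}8.$$

In both cases the energy is at least $\epsilon^2\delta'W/8$. Since $\epsilon/\log d\le1/2$ and $d/\epsilon\ge4$, a large enough $c$ absorbs the constants. ◀

▶ **Corollary 15.** *Fix $d$, $0<\epsilon\le1/2$, $\alpha\ge\epsilon$, and $\beta<(\epsilon/\log d)^c$. Then $\mathrm{Gap}_d(\alpha,\beta)$ is in NP. So it is not QMA-hard under polynomial-time many-one reductions unless QMA = NP. In particular, with $\kappa$ as in Theorem 5, $\mathrm{Gap}_d(1,d^{-\kappa})$ is NP-complete for all large enough $d$.*

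**Proof.** The witness is a partition into blocks of size at most $(d/\epsilon)^c$, together with a nonzero vector with rational real and imaginary parts for each block. These vectors have constant dimension. The verifier computes the energy of their normalized tensor product and compares it with $\beta'W$, for a fixed rational $\beta'$ strictly between $\beta$ and $(\epsilon/\log d)^c$.

In a no instance, no witness reaches this threshold. In a yes instance, Theorem 14 gives a pure block state that exceeds it by a constant multiple of $W$. Each term touches at most two blocks, so rounding the vectors to constant precision keeps the energy above the threshold.

For the last statement, take $\epsilon=1/2$. For large $d$ we have $d^{-\kappa}<(2\log d)^{-c}$, and NP-hardness was noted in Section 2.2. ◀

We finish with two examples that limit possible improvements of Theorem 14.

▶ **Proposition 16.** *There are instances with projector terms, unit weights, and $\mathrm{OPT}=W$ of each of the following kinds.*

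1. *For all integers $D\ge3$ and $M\ge1$, an instance with $d=D^D$ on which every $M$-block state has energy at most $3W/D\le3W\log\log d/\log d$.*
2. *For every integer $N\ge2$, an instance with $d=2^{N^2}$ on which every $2^{N/2}$-block state has energy at most $2(3/4)^{N/2}W$. As $N$ grows, this is $2^{-\Omega(\sqrt{\log d})}W$.*

**Proof.** For the first kind, take a $D$-regular graph of girth greater than $M$. Each site has one register of dimension $D$ for each incident edge. The term on an edge projects its two registers onto a maximally entangled state. Different terms act on different registers, so $\mathrm{OPT}=W$.

Each block induces a forest, so fewer than $n=2W/D$ edges lie inside blocks. Every other edge sees a product state and has energy at most $1/D$. Finally, $1/D=\log D/\log d$ and $D\le\log d$.

For the second kind, take the complete graph on $k=2^N$ sites. Each site has $N$ registers of dimension $k$. Each term projects onto $(\wedge^2\mathbb C^k)^{\otimes N}$, with the $i$-th register of one site paired with the $i$-th register of the other. All terms are satisfied by $N$ copies of the totally antisymmetric state of $k$ registers.

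Christandl, Schuch, and Winter [20, Section IV] showed that every unit vector in $(\wedge^2\mathbb C^k)^{\otimes N}$ has a one-site marginal of purity at most $(3/4)^N$. Its squared overlap with any product vector is therefore at most $(3/4)^{N/2}$. This bounds the energy of every edge between different blocks. The fraction of edges inside blocks is at most $2^{N/2}/k\le(3/4)^{N/2}$. ◀

The first example is $(M,1/D)$-expanding with respect to its degrees, and has $\mathrm{OPT}_{\rm prod}\le W/D$. So the expansion parameter in Theorem 8 must also be inverse polylogarithmic in $d$.
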